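# Minimax and First-Order Regret for Policy Optimization in Contextual MDPs with General Offline Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two policy optimization algorithms for stochastic Contextual Markov Decision Processes (CMDPs). Both access a finite loss class $\mathcal F$ and a finite dynamics class $\mathcal P$ only through offline regression. With states $S$, actions $A$, horizon $H$ and $T$ episodes, the first has high probability regret
$$\widetilde O\Big(H\sqrt{T|S||A|\log|\mathcal P|}+\sqrt{T|S|(|A|+H)\log|\mathcal F|}\Big).$$
This replaces the product $H|A|$ in the best known loss term by a sum. It matches the known lower bound in every parameter and answers a question of Levy et al. (2026b). The second algorithm has regret $\widetilde O\big(\sqrt{L^\star|S||A|\Gamma}+|S||A|\Gamma\big)$, where $\Gamma\approx\log|\mathcal F|+H\log|\mathcal P|$ and $L^\star\le HT$ is the unknown cumulative loss of the optimal policy. We prove a matching lower bound for the case $|\mathcal F|\le|\mathcal P|^H$.

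## 1 Introduction

In a *Contextual Markov Decision Process* (Hallak et al., 2015), side information revealed at the start of an episode determines that episode's losses and transitions. A patient's record, for example, determines how the patient responds to a course of treatment. The learner's *regret* compares its loss over $T$ episodes with that of the best policy for each context.

A context may never recur, so the learner has to generalize. In the *offline function approximation* framework it receives classes $\mathcal F$ and $\mathcal P$ that contain the true losses and dynamics, and it fits them to past trajectories by regression.

Levy et al. (2026a) showed that policy optimization (PO) succeeds in this framework. Their algorithm OPO-CMDP has regret $\widetilde O(H^4\sqrt{T|S||A|\log(|\mathcal F||\mathcal P|)})$. Levy et al. (2026b) reduced the horizon factor to $H^{3/2}$ for PO and to $H$ for value iteration, and proved a lower bound. Three gaps remain:

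- The loss term has $H|A|$ in the upper bound and $|A|+H$ in the lower bound.
- PO trails value iteration by $\sqrt H$.
- The bounds grow as $\sqrt T$ even when the optimal policy incurs no loss.

**Table 1.** Regret for stochastic CMDPs with offline oracles, up to logarithmic factors. Here $\Gamma\approx\log\lvert\mathcal F\rvert+H\log\lvert\mathcal P\rvert$.

| Algorithm | PO? | Regret |
|---|---|---|
| OPO-CMDP (Levy et al., 2026a) | yes | $H^4\sqrt{T\lvert S\rvert\lvert A\rvert\log(\lvert\mathcal F\rvert\lvert\mathcal P\rvert)}$ |
| OPO-CMDP (Levy et al., 2026b) | yes | $H^{3/2}\sqrt{T\lvert S\rvert\lvert A\rvert\log\lvert\mathcal P\rvert}+\sqrt{T\lvert S\rvert H\lvert A\rvert\log\lvert\mathcal F\rvert}$ |
| OVI-CMDP (Levy et al., 2026b) | no | $H\sqrt{T\lvert S\rvert\lvert A\rvert\log\lvert\mathcal P\rvert}+\sqrt{T\lvert S\rvert H\lvert A\rvert\log\lvert\mathcal F\rvert}$ |
| **RPO-CMDP (Theorem 3.1)** | yes | $H\sqrt{T\lvert S\rvert\lvert A\rvert\log\lvert\mathcal P\rvert}+\sqrt{T\lvert S\rvert(\lvert A\rvert+H)\log\lvert\mathcal F\rvert}$ |
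| Lower bound (Levy et al., 2026b) | | same as the preceding row |
| **CPO-CMDP (Theorem 3.2)** | yes | $\sqrt{L^\star\lvert S\rvert\lvert A\rvert\Gamma}+\lvert S\rvert\lvert A\rvert\Gamma$ |

**Main contributions.** Theorem 3.1 closes the first two gaps, under the assumptions and with the oracles of Levy et al. (2026a). Its algorithm, RPO-CMDP, *replays* its exploration as a single Markov policy, which decorrelates the actions along a trajectory.

Theorem 3.2 addresses the third gap, using log loss regression for the losses as well as the dynamics. To our knowledge it is the first bound for CMDPs with offline regression oracles that scales with $L^\star$. Its algorithm, CPO-CMDP, is *conservative*: it limits the rate at which it follows an optimistic policy into poorly known states. Theorem 3.3 gives the corresponding lower bound.

### 1.1 Related Literature

**Contextual RL.** Earlier $\sqrt T$ bounds with offline oracles require minimum reachability (Levy & Mansour, 2023) or a bounded Eluder dimension (Levy et al., 2024), or have higher powers of $|S|$ and $|A|$ (Qian et al., 2024). The last of these makes fewer oracle calls than we do.

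**Comparison with current state-of-the-art.** We take from Levy et al. (2026a) the visit counts of past policies under the newest dynamics estimate. Like Levy et al. (2026b), we measure errors by the Hellinger distance between trajectory laws, following Foster et al. (2021). Lemma 4.1 is in their paper, and Lemma 4.2 is close to their confidence bound for stopped trajectories. Our additions are the replay stage with its state-level bonus, the conservative step, and the analysis of each.

**Contextual bandits.** Counterfactual counts are due to Xu & Zeevi (2020). Our induction over phases follows Agarwal et al. (2014) and Simchi-Levi & Xu (2022). Foster & Krishnamurthy (2021) obtain first-order regret from an *online* regression oracle. We borrow their use of the log loss and their idea of scaling exploration with the predicted loss. First-order regret is also attainable with a classification oracle (arXiv:2612.44162).

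**Policy optimization in RL.** Our update is an implicit form of the exponential weights step of Shani et al. (2020). Mixing a new policy with earlier ones goes back to Kakade & Langford (2002). Treating poorly known pairs as favorable and terminal is the idea of R-max (Brafman & Tennenholtz, 2002), and Cassel & Rosenberg (2024) use a related soft contraction. First-order bounds are known for tabular PO (Li et al., 2026) and for methods that optimize over confidence sets (Wang et al., 2023).

## 2 Preliminaries

The notation $O(\cdot)$ hides absolute constants. In $\widetilde O(\cdot)$ we also hide logarithms of $T$ and $1/\delta$, and take $|\mathcal F|,|\mathcal P|\ge2$. We assume $|A|\ge2$ and write $\iota=\log(T+1)$.

### 2.1 Episodic Loop-Free MDP

The finite set $S$ is split into layers $S_1=\{s_1\},S_2,\dots,S_{H+1}=\{s_{H+1}\}$, so $|S|>H$. Transitions lead from each layer to the next. We write $x=(s,a)$ for a nonterminal state-action pair and call $(x_1,\dots,x_H,s_{H+1})$ a *path*.

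A policy $\pi:S\to\Delta_A$ and dynamics $P$ induce a path law $\mathbb P^{\pi,P}$. The *occupancy measure* $q(x\mid\pi,P)$ is the probability of visiting $x$. For occupancies and counts, a state argument means a sum over actions.

A *mixture* $p$ is a finitely supported distribution over policies. It is played by drawing one policy for the whole episode. Occupancies and values extend linearly to mixtures.

### 2.2 Stochastic Contextual MDP

Each context $c$ in a finite set $\mathcal C$ has dynamics $P^\star_c$ and mean losses $f^\star_c(x)\in[0,1]$. Given the context and the path, the observed losses $\ell_1,\dots,\ell_H\in[0,1]$ are independent with means $f_c^\star(x_h)$. Let $V_c(\pi)=\langle q(\cdot\mid\pi,P^\star_c),f^\star_c\rangle$ and $V^\star_c=\min_\pi V_c(\pi)$.

The history before episode $t$ determines a mixture $p^t_c$ for every $c$. A context $c_t$ is then drawn independently from an unknown distribution $\mathcal D$, and the learner executes $\tilde\pi_t\sim p^t_{c_t}$. Writing $\mathbb E_c$ for the expectation over a fresh context, define
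$$\mathcal R_T=\sum_{t=1}^T\big(V_{c_t}(\tilde\pi_t)-V^\star_{c_t}\big),\qquad R(c)=\sum_{t=1}^T\big(V_c(p^t_c)-V^\star_c\big),\qquad L^\star=T\,\mathbb E_c V^\star_c .$$
The regret is $\mathcal R_T$. The sum of the conditional means of its terms is $\bar{\mathcal R}_T=\mathbb E_cR(c)$.

### 2.3 Offline Function Approximation

We assume $f^\star\in\mathcal F$ and $P^\star\in\mathcal P$. Members of $\mathcal F$ take values in $[0,1]$, and members of $\mathcal P$ respect the layers.

Given a set $I$ of consecutive episodes, an oracle minimizes a sum over $t\in I$ and $h\le H$. The summands are:

- for $\hat P\in\mathcal P$, the log loss $-\log P_{c_t}(s^t_{h+1}\mid x^t_h)$;
- for $\hat f\in\mathcal F$ in Theorem 3.1, the squared loss $(f_{c_t}(x^t_h)-\ell^t_h)^2$;
- for $\hat f\in\mathcal F$ in Theorem 3.2, the log loss $-\ell^t_h\log f_{c_t}(x^t_h)-(1-\ell^t_h)\log(1-f_{c_t}(x^t_h))$.

With $D_H^2(\mathbb P,\mathbb Q)=\sum_y(\sqrt{\mathbb P(y)}-\sqrt{\mathbb Q(y)})^2$, the respective errors at context $c$ are
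$$\begin{aligned}
\mathcal E_P(c)&=\sum_{t\in I}\mathbb E_{\pi\sim p^t_c}\,D_H^2\big(\mathbb P^{\pi,P^\star_c},\mathbb P^{\pi,\hat P_c}\big),\\
\mathcal E_{\rm sq}(c)&=\sum_{t\in I}\mathbb E_{p^t_c,P^\star_c}\min\Big\{1,\sum_h(\hat f_c(x_h)-f^\star_c(x_h))^2\Big\},\\
\mathcal E_{\log}(c)&=\sum_{t\in I}\mathbb E_{p^t_c,P^\star_c}\max_h\Big(\sqrt{\hat f_c(x_h)}-\sqrt{f^\star_c(x_h)}\Big)^2 .
\end{aligned}$$

**Lemma 2.1.** Fix the first episode of $I$. Each of the following holds with probability at least $1-\delta$, simultaneously for all choices of the last episode:
$$\mathbb E_c\mathcal E_P\le2\log\tfrac{|\mathcal P|}{\delta},\qquad\mathbb E_c\mathcal E_{\rm sq}\le3\log\tfrac{|\mathcal F|}{\delta},\qquad\mathbb E_c\mathcal E_{\log}\le2\log\tfrac{|\mathcal F|}{\delta}.$$

## 3 Main Results: Minimax and First-Order Policy Optimization for CMDPs

Both algorithms are built from the same step, which we describe for one context, omitting $c$. As in OPO-CMDP, only the estimates and a few scalars are stored. The policies of a context are recomputed from them, in polynomial time, when that context arrives.

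**Optimism by stopping.** Given a set $I$ of past episodes and estimates $\hat f,\hat P$, define the counts
$$\hat N(x)=\sum_{t\in I}q(x\mid p^t,\hat P).$$
Fix $\lambda\ge1$ and $\beta\ge0$. At each visited pair $(s,a)$, before the loss and the transition, toss two independent coins with head probabilities
$$\frac{\lambda}{\lambda+\hat N(s,a)}\qquad\text{and}\qquad\frac{\beta}{\beta+\hat N(s)}.$$
The second coin is omitted if $\beta=0$. Any head *stops* the path, and $b(s,a)$ denotes the probability of at least one head. Stopping is used only in planning and analysis. Real episodes always last $H$ steps.

Under $\pi$ and $\hat P$, let $\hat w(\pi)$ be the probability of stopping. Let $\hat m^\pi(x)$ be the probability of reaching $x$ and continuing past it. Stopping earns a prize $B>0$, so the optimistic value is
$$J(\pi)=\langle\hat m^\pi,\hat f\rangle-B\,\hat w(\pi).$$

**Policy update.** A *block* is a run of episodes in which $\hat f,\hat P,b$ stay fixed. Each episode $t$ makes one *sweep*: starting from $\hat V(s_{H+1})=0$, for $h=H,\dots,1$ and $s\in S_h$ it sets
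$$\begin{aligned}
\hat Q^t(s,a)&=(1-b(s,a))\big(\hat f(s,a)+\mathbb E_{s'\sim\hat P(\cdot\mid s,a)}\hat V(s')\big)-B\,b(s,a),\\
\pi^t(a\mid s)&\propto\pi^{t-1}(a\mid s)\exp(-\eta\hat Q^t(s,a)),\qquad
\hat V(s)=\langle\pi^t(\cdot\mid s),\hat Q^t(s,\cdot)\rangle .
\end{aligned}\tag{1}$$
The first sweep of a block starts from the uniform policy. Unlike in OPO-CMDP, each layer is improved before the preceding layer is evaluated. Any $\eta\in[\log|A|,\infty]$ is allowed, where $\eta=\infty$ means the greedy policy with a fixed tie-breaking rule.

**Replay.** The error $\mathcal E_{\rm sq}$ charges at most one unit per trajectory, even if $\hat f$ is wrong at all $H$ steps. Data that repeat a few fixed paths therefore constrain $\hat f$ weakly. Algorithm 1 first finds a good occupancy measure. It then collects loss data with a Markov policy that has the same estimated occupancy but draws its actions independently across states.

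> **Algorithm 1: RPO-CMDP.** Set $B=128H$, $\Gamma_F=\log(3T|\mathcal F|/\delta)$ and $\Gamma_P=\log(3T|\mathcal P|/\delta)$. Take any $g^1\in\mathcal F$. For phases $j=1,2,\dots$, until $T$ episodes are played:
>
> 1. **Parameters.** Let $n=n_j=2^{j-1}\lceil|S||A|\iota\rceil$ and
> $$\lambda_0=\sqrt{\tfrac{n\Gamma_P}{|S||A|\iota}},\quad\beta_0=\sqrt{\tfrac{n\Gamma_F}{|S|(|A|+H)\iota}},\quad\lambda=\lceil\lambda_0+\beta_0/H\rceil,\quad\beta=\max\{\lambda,\beta_0\}.$$
> 2. **Search.** Play $n$ episodes in blocks of length $\lambda$ (the last may be shorter). For each block, let $I$ be the earlier episodes of this search stage, fit $\hat P$ on $I$, and use $\hat f=g^j$. In episode $t$, make the sweep (1) and play $\pi^t$.
> 3. **Replay.** Let $I$ be the whole search stage and fit $\hat P$ on $I$. For $n$ episodes, play $\mu(a\mid s)=\hat N(s,a)/\hat N(s)$, taken uniform if $\hat N(s)=0$.
> 4. **Loss estimation.** Let $g^{j+1}$ be the least squares fit on these $n$ replay episodes.

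**Theorem 3.1.** With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathcal R_T=O\Big(H\sqrt{T|S||A|\,\iota\,\Gamma_P}+\sqrt{T|S|(|A|+H)\,\iota\,\Gamma_F}\Big).$$

Up to logarithms, this matches the lower bound of Levy et al. (2026b, Theorem 6.1) wherever that bound applies. Its factor $|A|+H$ is proved for loss classes of size at least $\sqrt{8T|S|}$.

**Conservative step.** Small losses raise a different difficulty. Suppose one action is always free and another always costs 1. Successive estimates may each declare the costly action free on a new rare set of contexts, and an optimistic learner pays to test every such claim. Algorithm 2 caps the rate of these tests and otherwise repeats its past behavior. Both the cap and the bonus scale with the loss that its past policies would have incurred at the current context.

> **Algorithm 2: CPO-CMDP.** Set $B=H$, $\beta=0$, $\rho=\lceil350|S||A|\iota\rceil$ and
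> $$\Gamma=2\log(5|\mathcal F|/\delta)+2H\log(5|\mathcal P|/\delta).$$
> Let $\tau_1=\rho$ and $\tau_{k+1}=\tau_k+\lfloor\tau_k/\rho\rfloor$. Play uniformly in the first $\tau_1$ episodes. For each block $k\ge1$ with $\tau_k<T$:
>
> 1. **Model approximation.** Fit $\hat f$ and $\hat P$ by log loss on $I=\{1,\dots,\tau_k\}$. Let $Z_k$ be the total loss observed in $I$, and set $\gamma_k=\rho+\sqrt{\rho Z_k/\Gamma}$.
> 2. **Bonus calculation.** Let $\bar p=\tau_k^{-1}\sum_{t\in I}p^t$, $\hat L=\langle\hat N,\hat f\rangle$ and $\lambda=1+\hat L/(H\gamma_k)$.
> 3. **Conservative play.** For $\tau_k<t\le\min\{\tau_{k+1},T\}$, make the sweep (1) and play
> $$p^t=\alpha_t\pi^t+(1-\alpha_t)\bar p,\qquad\alpha_t=\min\Big\{1,\frac{\rho\lambda}{\tau_k\hat w(\pi^t)}\Big\}.$$

Here $\bar p,\hat L,\lambda,\alpha_t$ depend on the context, while $Z_k$ and $\gamma_k$ do not.

**Theorem 3.2.** Algorithm 2 makes $O(|S||A|\iota^2)$ oracle calls and does not use $L^\star$. With probability at least $1-\delta$,
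$$\mathcal R_T=O\Big(\sqrt{L^\star|S||A|\,\Gamma\,\iota}+|S||A|\,\Gamma\,\iota^3\Big).$$

Since $L^\star\le HT$, this recovers the rate of OVI-CMDP up to logarithms. For $L^\star=0$ it is polylogarithmic in $T$. With $\eta=\infty$ each block adds one policy, so an episode needs only $O(|S|^2|A|^2\iota^4)$ passes over the layers.

**Theorem 3.3.** Let $H\ge4$ be even, $4H\le|S|\le|A|^{H/2-1}$, $\kappa\in\mathbb N$, $G\in\{1,H/2\}$ and $0\le L\le GT/2$. There are classes for which every algorithm, on some realizable CMDP with $L^\star\le L$, has
$$\mathbb E[\mathcal R_T]=\Omega\Big(\min\Big\{GT,\ \sqrt{LG\kappa|S||A|}+G\kappa|S||A|\Big\}\Big).$$
For $G=H/2$, the classes satisfy $|\mathcal F|=1$ and $|\mathcal P|\le(|S||A|)^\kappa$. For $G=1$, they satisfy $|\mathcal P|=1$ and $|\mathcal F|\le(|S||A|)^\kappa$.

In this range, both terms of Theorem 3.2 are thus optimal up to logarithms when $|\mathcal F|\le|\mathcal P|^H$, unless they exceed the trivial bound $HT$. The dependence on $\log|\mathcal F|$ is also optimal when $L^\star\le T/2$ and $T\ge|S||A|\log|\mathcal F|$.

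## 4 Regret Analysis

This section states the steps of the analysis. All proofs are in Appendix A.

### 4.1 Proof Outline

We bound $R(c)$ for a fixed context and arbitrary estimates, by an expression that is affine in the errors. Only then do we average over $c$ and apply Lemma 2.1.

Fix $c$ and omit it. For a loss function $g$ with values in $[0,1]$, let
$$V_g(\pi)=\langle q(\cdot\mid\pi,P^\star),g\rangle,\qquad r_g(\pi)=V_g(\pi)-\min_{\pi'}V_g(\pi').$$
We drop the subscript when $g=f^\star$. Let $N,m^\pi,w$ be the analogues of $\hat N,\hat m^\pi,\hat w$ under $P^\star$, with the same coins. Comparing a stopped path with the full path gives
$$\langle m^\pi,g\rangle\le V_g(\pi)\le\langle m^\pi,g\rangle+Hw(\pi),\qquad w(\pi)\le\langle q(\cdot\mid\pi,P^\star),b\rangle.\tag{2}$$
If $\hat N(x)=0$, then $m^\pi(x)=0$. Otherwise the probability of stopping at $x$ is $m^\pi(x)b(x)/(1-b(x))$. Hence
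$$\sum_{(s,a):\,\hat N(s,a)>0}m^\pi(s,a)\Big(\frac{\lambda}{\hat N(s,a)}+\frac{\beta}{\hat N(s)}\Big)\le w(\pi).\tag{3}$$
The same holds for $\hat m^\pi$ and $\hat w$. In particular, for every function $e\ge0$,
$$\langle\hat m^\pi,e\rangle\le\frac{\hat w(\pi)}{\lambda}\max_x\hat N(x)e(x).\tag{4}$$

Three lemmas serve both algorithms. Let $d(x)=D_H^2(P^\star(\cdot\mid x),\hat P(\cdot\mid x))$.

**Lemma 4.1.** For every layer $h$, $\sum_{x\in S_h\times A}\hat N(x)d(x)\le2\mathcal E_P$. For every state or pair $y$, $\big(\sqrt{N(y)}-\sqrt{\hat N(y)}\big)^2\le\mathcal E_P$. In particular, if $\nu\ge2\mathcal E_P$, then $\nu+N(y)$ and $\nu+\hat N(y)$ are within a factor 2 of each other.

**Lemma 4.2.** For every $\pi$, the laws of the stopped path under $P^\star$ and $\hat P$ satisfy $D_H^2\le16\,\hat w(\pi)\,\mathcal E_P/\lambda$.

**Lemma 4.3.** The optimization errors $\epsilon_t=J(\pi^t)-\min_\pi J(\pi)$ sum to at most $H$ in each block.

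### 4.2 First Technical Novelty: Decorrelating the Loss Data

The following inequality removes the truncation in $\mathcal E_{\rm sq}$ when the data come from one Markov policy.

**Lemma 4.4.** For every policy $\mu$, dynamics $P$, and function $e$ with values in $[0,1]$,
$$\sum_s\max_a\frac{q(s,a\mid\mu,P)\,e(s,a)}{1+H\mu(a\mid s)}\le4\,\mathbb E_{\mu,P}\min\Big\{1,\sum_he(x_h)\Big\}.$$

For the replay policy, the effective number of samples at $(s,a)$ is therefore $\big(1/\hat N(s,a)+H/\hat N(s)\big)^{-1}$. The factor $H$ multiplies only the *state* term. A bonus of this shape costs $|S||A|+H|S|$ in total, rather than $H|S||A|$.

Fix a phase of Algorithm 1, and write $g=g^j$ and $g'=g^{j+1}$. Let $\bar p$ be the uniform mixture of its search policies. The symbols $\hat P,N,\hat N,m^\pi,w,\mathcal E_P$ refer to $I$ being the whole search stage. A superscript $t$ refers instead to the block of search episode $t$. Let $\mathcal E_{\rm sq}$ be the error of $g'$ on the replay stage, and set
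$$\xi=\frac{H(\lambda|S||A|+\beta|S|)\iota}{n}+\frac H\lambda\Big(1+\mathcal E_P+\frac1n\sum_t\mathcal E_P^t\Big)+\frac{\mathcal E_{\rm sq}}{\beta}.$$

The search stage has small regret for $g$, and it covers every policy that is nearly optimal for $g$.

**Lemma 4.5.** For every $\pi$, $\ r_g(\bar p)+16Hw(\pi)\le r_g(\pi)+O(\xi)$.

The replay stage turns this coverage into an accurate loss estimate.

**Lemma 4.6.** We have $r_g(\bar p)+r_g(\mu)=O(\xi)$. Moreover, $|V_{g'}(\pi)-V(\pi)|\le\frac18r_g(\pi)+O(\xi)$ for every $\pi$.

Theorem 3.1 follows by induction over the phases.

### 4.3 Second Technical Novelty: Paying for Inaccurate Estimates

In block $k$ of Algorithm 2, let $\mathcal E_k=\mathcal E_{\log}+H\mathcal E_P$. Call the block *accurate* if $\mathcal E_k\le H\lambda/72$. Define the *progress* of episode $t$ as $y_t=\alpha_t\hat w(\pi^t)/\lambda$. By the choice of $\alpha_t$,
$$y_t\le\rho/\tau_k,\qquad\text{with equality if }\alpha_t<1.\tag{5}$$
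In an inaccurate block, the inequality in (5) lets us charge the learner's whole loss to the estimation and optimization errors. In an accurate block, the equality lets us charge the use of $\bar p$ to the progress.

**Lemma 4.7.** For every episode $t$ of block $k$, with $R=R(c)$,
$$r(p^t)\le2\epsilon_t+\frac{700\gamma_k\mathcal E_k}{\tau_k}+\mathbb I[k\text{ accurate}]\;y_t\Big(18H+\frac{18\tau_kV^\star}{\gamma_k}+\frac{19R}{\rho}\Big).$$

**Lemma 4.8.** The sum of $y_t$ over all episodes of accurate blocks is at most $9|S||A|\iota\le\rho/38$.

When Lemma 4.7 is summed over $t$, the term $R$ on the right thus has coefficient at most $1/2$ and can be absorbed. This leads to Theorem 3.2.

## 5 Discussion and Conclusion

Together with the known lower bound, Theorem 3.1 determines the minimax regret of stochastic CMDPs up to logarithms, and shows that PO with offline oracles attains it. Theorem 3.2 shows that offline oracles also support first-order regret.

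The two bounds come from different algorithms. We do not determine the optimal loss term when $T\ll L^\star\ll HT$ and $|\mathcal F|>|\mathcal P|^H$. Our update uses restarts and a constant learning rate, so the results do not improve the guarantee of OPO-CMDP itself. Both algorithms still compute counterfactual counts, and we have not optimized the constants.

## A Proofs

### A.1 Deriving the Confidence and Optimization Bounds

**Proof of Lemma 2.1.** The argument is the standard exponential moment bound. Fix a candidate in the class. Let $u_t$ be the $t$-th summand of its error, averaged over $c$. Let $Y_t$ be its empirical loss in episode $t$ minus that of the truth. Put $X_t=e^{-Y_t}$ for the squared loss and $X_t=e^{-Y_t/2}$ for the log losses. We claim that $\mathbb E[X_t\mid\text{past}]\le1-u_t/C$, with $C=3$ for the squared loss and $C=2$ otherwise.

*Dynamics.* Given the context and the sampled policy, $X_t$ is the square root of the likelihood ratio of the path. Its mean is $1-D_H^2/2$.

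*Squared loss.* Condition on the context and the path, and let $\Delta_h=(f-f^\star)(x_h)$. Step $h$ contributes the factor $\exp(-\Delta_h^2+2\Delta_h(\ell_h-f^\star(x_h)))$. By Hoeffding's lemma its mean is at most $e^{-\Delta_h^2/2}$. Multiply over $h$ and use $e^{-a/2}\le1-\min\{1,a\}/3$.

*Log loss.* Under the same conditioning, a step contributes
$$\Big(\frac f{f^\star}\Big)^{\ell/2}\Big(\frac{1-f}{1-f^\star}\Big)^{(1-\ell)/2}\le\ell\sqrt{\frac f{f^\star}}+(1-\ell)\sqrt{\frac{1-f}{1-f^\star}},$$
where terms of zero weight are omitted. The mean is at most $\sqrt{ff^\star}+\sqrt{(1-f)(1-f^\star)}\le1-(\sqrt f-\sqrt{f^\star})^2/2$. The product of these bounds over $h$ is at most the smallest of them.

Thus $\prod_tX_te^{u_t/C}$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ it stays below (class size)$/\delta$ for all candidates at all times. The empirical minimizer has $\prod_tX_t\ge1$, and the bounds follow. ∎

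**Proof of Lemma 4.1.** If $I$ is empty, all quantities vanish. Otherwise draw $\pi$ from the average of the mixtures $p^t$, $t\in I$. The joint laws of $(\pi,\text{path})$ under $P^\star$ and $\hat P$ satisfy
$$D_H^2=\mathcal E_P/|I|.\tag{6}$$
Data processing to $(x_h,s_{h+1})$ gives
$$\mathcal E_P\ge\sum_{x\in S_h\times A}\Big(N(x)+\hat N(x)-2\sqrt{N(x)\hat N(x)}\,\big(1-\tfrac{d(x)}2\big)\Big).$$
Minimizing over $N(x)$ shows that each summand is at least $\hat N(x)\big(1-(1-d(x)/2)^2\big)$. This is at least $\hat N(x)d(x)/2$, since $d\le2$.

The second claim is Lemma B.1 for the indicator of visiting $y$. It implies $N\le2\hat N+2\mathcal E_P$ and $\hat N\le2N+2\mathcal E_P$, which give the third. ∎

**Proof of Lemma 4.2.** The two processes differ only in the transitions made after continuing past a pair. Lemma B.2 therefore bounds the squared distance by $8\langle\hat m^\pi,d\rangle$. Now apply (4) and Lemma 4.1. ∎

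**Proof of Lemma 4.3.** If $\eta=\infty$, then $\epsilon_t=0$. Otherwise, let $\pi^\circ$ minimize $J$, and let $\nu(s)$ be the probability that its stopped path under $\hat P$ reaches $s$. The sweep makes $\hat Q^t$ the $Q$-function of $\pi^t$ in the stopped MDP. The value difference identity gives
$$\epsilon_t=\sum_s\nu(s)\langle\hat Q^t(s,\cdot),\pi^t(\cdot\mid s)-\pi^\circ(\cdot\mid s)\rangle.$$
At each state, $\eta\hat Q^t$ equals $\log(\pi^{t-1}/\pi^t)$ up to an additive constant. Hence
$$\eta\langle\hat Q^t,\pi^t-\pi^\circ\rangle=\mathrm{KL}(\pi^\circ\|\pi^{t-1})-\mathrm{KL}(\pi^\circ\|\pi^t)-\mathrm{KL}(\pi^t\|\pi^{t-1}).$$
Over the block, these terms sum to at most $\log|A|\le\eta$. Finally, $\nu$ sums to at most $H$ over the nonterminal states. ∎

### A.2 Deriving the Minimax Bound

We use throughout that $\lambda\le\beta\le H\lambda$ and $H\le|S||A|\iota$. For the analysis we let the last phase run to completion, which only adds nonnegative regret. If $T<n_1$, then $\mathcal R_T\le HT\le H\sqrt{Tn_1}$ and Theorem 3.1 holds. So assume $T\ge n_1$. Then every phase has $n_j\le T$.

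**Proof of Lemma 4.4.** Let $a_s$ attain the maximum at $s$, and define
$$\phi(s,a)=\frac{\mathbb I[a=a_s]\,e(s,a)}{1+H\mu(a\mid s)},\qquad Y=\sum_h\phi(x_h).$$
The left side of the lemma equals $\mathbb EY$. We have $\phi\le e\le1$, and $\mathbb E_{a\sim\mu(\cdot\mid s)}\phi(s,a)\le1/H$ at every state. Since $\mu$ is Markov,
$$\mathbb E\Big[\sum_{h'>h}\phi(x_{h'})\,\Big|\,x_1,\dots,x_h\Big]\le1 .$$
Expanding the square gives $\mathbb EY^2\le3\,\mathbb EY$. As $\min\{1,Y\}\ge Y-Y^2/4$, we obtain $\mathbb E\min\{1,Y\}\ge\mathbb EY/4$. The lemma follows from $Y\le\sum_he(x_h)$. ∎

**Proof of Lemma 4.5.** Let $z_t=\mathcal E_P^t/\lambda$ and $z=\mathcal E_P/\lambda$.

*Step 1: one episode.* For a policy $\pi$, let $\mathrm{TV}$ be the total variation distance between its two stopped laws in the block of $t$. Lemma 4.2 and AM-GM give
$$\mathrm{TV}\le4\sqrt{z_t\hat w^t(\pi)}\le\hat w^t(\pi)/5+20z_t.$$
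Since $\hat w^t\le w^t+\mathrm{TV}$, it follows that $\mathrm{TV}\le w^t(\pi)/4+25z_t$.

The value $J(\pi)$ is the mean under $\hat P$ of a function of the stopped path with range $[-B,H]$. Replacing $\hat P$ by $P^\star$ changes this mean by at most $2B\cdot\mathrm{TV}$. With (2), we get
$$V_g(\pi)-2Bw^t(\pi)-50Bz_t\le J(\pi)\le V_g(\pi)-\tfrac B2w^t(\pi)+50Bz_t .$$
Since $J(\pi^t)\le J(\pi)+\epsilon_t$ and $B=128H$,
$$r_g(\pi^t)+64Hw^t(\pi)\le r_g(\pi)+2Bw^t(\pi^t)+100Bz_t+\epsilon_t.\tag{7}$$

*Step 2: passing to the final coins.* Suppose $z_t,z\le1/2$. By Lemma 4.1,
$$\lambda+\hat N^t(x)\le2(\lambda+N^t(x))\le2(\lambda+N(x))\le4(\lambda+\hat N(x)).$$
The same holds for states, with $\beta$ in place of $\lambda$. So each coin in the block of $t$ has at least a quarter of the head probability of the corresponding final coin. Couple the coins along a path so that each final head is also a block head with probability at least $1/4$. This gives $w(\pi)\le4w^t(\pi)$. Since $w\le1$, in all cases
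$$w(\pi)\le4w^t(\pi)+2z_t+2z.\tag{8}$$

*Step 3: the sum of bonuses.* Write $q^t=q(\cdot\mid\pi^t,P^\star)$. Then
$$w^t(\pi^t)\le2z_t+2\sum_x\frac{\lambda q^t(x)}{\lambda+N^t(x)}+2\sum_s\frac{\beta q^t(s)}{\beta+N^t(s)}.$$
This is trivial if $z_t>1/2$, and otherwise follows from (2) and Lemma 4.1. A block increases each count by at most $\lambda\le\beta$. Using $a\le2\log(1+a)$ on $[0,1]$ and telescoping over blocks,
$$\sum_tw^t(\pi^t)\le2\sum_tz_t+4(\lambda|S||A|+\beta|S|)\iota .$$
Also, $\sum_t\epsilon_t\le H(1+n/\lambda)$ by Lemma 4.3. Averaging (7) over $t$ and inserting (8) proves the lemma. ∎

**Proof of Lemma 4.6.** Lemma 4.5, with $\pi$ optimal for $g$, gives $r_g(\bar p)=O(\xi)$.

Induction over the layers shows that $q(\cdot\mid\mu,\hat P)=\hat N/n=q(\cdot\mid\bar p,\hat P)$. By Lemmas B.2 and 4.1,
$$D_H^2(\mathbb P^{\mu,\hat P},\mathbb P^{\mu,P^\star})\le8\langle\hat N,d\rangle/n\le16H\mathcal E_P/n.\tag{9}$$
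Under $\hat P$, the values of $\mu$ and $\bar p$ agree. So (6), (9) and AM-GM give
$$V_g(\mu)-V_g(\bar p)\le5H\sqrt{H\mathcal E_P/n}\le5H(\mathcal E_P/\lambda+H\lambda/n)=O(\xi).$$
This proves the first claim.

Let $\Delta=|g'-f^\star|$ and $M(s,a)=\hat N(s,a)/(1+H\mu(a\mid s))$. Apply Lemma 4.4 under $\hat P$ with $e=\Delta^2$. Then change measure by Lemma B.1 and (9). This yields
$$\sum_s\max_aM(s,a)\Delta(s,a)^2\le4(2\mathcal E_{\rm sq}+32H\mathcal E_P).\tag{10}$$
Wherever $\hat N(s,a)>0$, AM-GM and $\beta\le H\lambda$ give
$$\Delta\le\frac\beta M+\frac{M\Delta^2}{4\beta}\le H\Big(\frac{\lambda}{\hat N(s,a)}+\frac{\beta}{\hat N(s)}\Big)+\frac{M\Delta^2}{4\beta}.$$
Now use (2), (3), (10) and $\sum_am^\pi(s,a)\le1$ to obtain
$$|V_{g'}(\pi)-V(\pi)|\le V_\Delta(\pi)\le Hw(\pi)+\langle m^\pi,\Delta\rangle\le2Hw(\pi)+\frac{2\mathcal E_{\rm sq}+32H\mathcal E_P}{\beta}.$$
The last term is $O(\xi)$ because $\beta\ge\lambda$. Lemma 4.5 bounds $2Hw(\pi)$ by $r_g(\pi)/8+O(\xi)$. ∎

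**Proof of Theorem 3.1.** Let $\xi_j$ be the value of $\xi$ in phase $j$. Set $\theta_1=H$ and $\theta_{j+1}=\theta_j/4+C\xi_j$, where $C$ is the constant in the second claim of Lemma 4.6. We show by induction that
$$|V_{g^j}(\pi)-V(\pi)|\le r(\pi)/4+\theta_j\qquad\text{for all }\pi.\tag{11}$$
This is trivial for $j=1$. If it holds for $j$, then $|\min V_{g^j}-V^\star|\le\theta_j$, and so
$$\tfrac34r(\pi)-2\theta_j\le r_{g^j}(\pi)\le\tfrac54r(\pi)+2\theta_j.\tag{12}$$
The right inequality and Lemma 4.6 give (11) for $j+1$.

By the left inequality in (12) and Lemma 4.6, phase $j$ contributes
$$n_j\big(r(\bar p)+r(\mu)\big)=O(n_j\xi_j+n_j\theta_j)$$
to $R(c)$. Since $n_{j+1}\theta_{j+1}=n_j\theta_j/2+2Cn_j\xi_j$, we conclude that
$$R(c)=O\Big(Hn_1+\sum_jn_j\xi_j\Big).$$

Apply Lemma 2.1 with confidence $\delta/(3T)$ to both stages of each of the at most $T$ phases. With probability at least $1-2\delta/3$, all dynamics errors have context average at most $2\Gamma_P$, and all loss errors at most $3\Gamma_F$.

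Since $\lambda_0\ge1$, we have $\lambda\le2\lambda_0+\beta_0/H$. Also $\beta\le\lambda+\beta_0$. Each phase therefore satisfies
$$\begin{aligned}
n\,\mathbb E_c\xi&=O\Big(H\lambda_0|S||A|\iota+\beta_0|S|(|A|+H)\iota+\frac{nH\Gamma_P}{\lambda_0}+\frac{n\Gamma_F}{\beta_0}\Big)\\
&=O\Big(H\sqrt{n|S||A|\iota\Gamma_P}+\sqrt{n|S|(|A|+H)\iota\Gamma_F}\Big).
\end{aligned}$$
We have $\sum_j\sqrt{n_j}=O(\sqrt T)$ and $Hn_1\le H\sqrt{Tn_1}$, so $\bar{\mathcal R}_T$ obeys the stated bound. By the Azuma–Hoeffding inequality, $\mathcal R_T\le\bar{\mathcal R}_T+O(H\sqrt{T\log(3/\delta)})$ with probability at least $1-\delta/3$. ∎

### A.3 Deriving the First-Order Bound

Fix a block of Algorithm 2 and omit $k$. Define
$$\zeta=\frac{\mathcal E}{H\lambda},\qquad\Lambda=H\gamma\lambda=H\gamma+\hat L,\qquad L=\langle N,f^\star\rangle=\tau V(\bar p).$$
Then $\zeta\Lambda=\gamma\mathcal E$ and $\tau V^\star\le L\le\tau V^\star+R$. The block is accurate exactly when $\zeta\le1/72$.

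For a policy $\pi$, write $U=\langle m^\pi,f^\star\rangle$, $\hat U=\langle\hat m^\pi,\hat f\rangle$ and $W=H\hat w(\pi)$. Thus $J=\hat U-W$.

**Lemma A.1.** For every policy,
$$|\sqrt{Hw}-\sqrt W|\le4\sqrt{\zeta W},\qquad|\sqrt U-\sqrt{\hat U}|\le6\sqrt{\zeta W}.\tag{13}$$
Moreover,
$$L\le(2+\zeta)\Lambda,\qquad\hat L\le2L+\zeta\Lambda.\tag{14}$$

*Proof.* By Lemma 4.2, the stopped laws have $D_H^2\le16\zeta\hat w$. Lemma B.1 gives the first bound in (13), and also $|\sqrt U-\sqrt{\langle\hat m^\pi,f^\star\rangle}|\le4\sqrt{\zeta W}$.

Let $e=(\sqrt{\hat f}-\sqrt{f^\star})^2\le1$. By the definition of $\mathcal E_{\log}$, we have $N(x)e(x)\le\mathcal E_{\log}$ for every $x$, and $\langle N,e\rangle\le H\mathcal E_{\log}$. Lemma 4.1 gives $\hat N(x)e(x)\le2\mathcal E_{\log}+2\mathcal E_P\le2\mathcal E$. By the triangle inequality in $\ell_2$ and (4),
$$\Big|\sqrt{\langle\hat m^\pi,f^\star\rangle}-\sqrt{\hat U}\Big|\le\sqrt{\langle\hat m^\pi,e\rangle}\le\sqrt{2\zeta W}.$$
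This completes (13).

Similarly, passing through $\langle N,\hat f\rangle$ and using (6),
$$|\sqrt L-\sqrt{\hat L}|\le\sqrt{H\mathcal E_{\log}}+\sqrt{H\mathcal E_P}\le\sqrt{2H\mathcal E}.$$
So each of $L,\hat L$ is at most twice the other plus $4H\mathcal E$. Since $\gamma\ge\rho\ge4H$, we have $4H\mathcal E\le\zeta\Lambda$. Together with $\hat L\le\Lambda$, this gives (14). ∎

**Proof of Lemma 4.7.** Unless stated otherwise, $U,\hat U,W,w$ refer to $\pi^t$.

*Inaccurate blocks.* Averaging $J$ over $\bar p$ shows that $\min J\le\hat L/\tau$. Hence $\hat U\le\hat L/\tau+\epsilon_t+W$. By (2) and (13),
$$V(\pi^t)\le U+Hw\le2\hat U+(2+104\zeta)W\le2\Lambda/\tau+2\epsilon_t+(4+104\zeta)W.$$
By (5), $\alpha_tW\le H\lambda\rho/\tau\le\Lambda/\tau$. Using (14) and $\zeta>1/72$,
$$V(p^t)\le\alpha_tV(\pi^t)+\frac L\tau\le2\epsilon_t+(8+105\zeta)\frac\Lambda\tau\le2\epsilon_t+\frac{681\gamma\mathcal E}{\tau}.$$
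Since $r(p^t)\le V(p^t)$, this case is complete.

*Accurate blocks.* For $u,W\ge0$ and $\zeta\le1/72$, AM-GM gives
$$\big(\sqrt u+6\sqrt{\zeta W}\big)^2\le(1+72\zeta)u+W.\tag{15}$$
Applying (13) and (15) to an optimal policy of the true MDP shows that $\min J\le(1+72\zeta)V^\star$. So for $\pi^t$,
$$\hat U\le(1+72\zeta)V^\star+\epsilon_t+W.$$
Applying (13) and (15) to $\pi^t$ then gives
$$U\le(1+72\zeta)\hat U+W\le(1+216\zeta)V^\star+2\epsilon_t+3W.$$
By (13), $Hw\le3W$. By (14), $\zeta V^\star\le\zeta L/\tau\le3\gamma\mathcal E/\tau$. Since $\alpha_tW=H\lambda y_t$, inequality (2) yields
$$\alpha_tr(\pi^t)\le2\epsilon_t+648\gamma\mathcal E/\tau+6H\lambda y_t.$$
The second part of (14) gives $(1-\zeta)\Lambda\le H\gamma+2L$. Hence
$$H\lambda=\Lambda/\gamma\le3(H+L/\gamma)\le3(H+\tau V^\star/\gamma+R/\rho).$$
Finally, the equality case of (5) gives $(1-\alpha_t)r(\bar p)\le(1-\alpha_t)R/\tau\le y_tR/\rho$. Adding the two contributions to $r(p^t)$ proves the lemma. ∎

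**Proof of Lemma 4.8.** Let $N_k$ be the true counts of the first $\min\{\tau_k,T\}$ episodes, and set
$$a_k(x)=\frac{N_{k+1}(x)-N_k(x)}{1+N_k(x)}.$$
In an accurate block, (13) gives $\hat w\le4w$, and Lemma 4.1 gives $1+N_k\le2(\lambda+\hat N)$. By (2),
$$y_t\le4\sum_x\frac{\alpha_tq(x\mid\pi^t,P^\star)}{\lambda+\hat N(x)}\le8\sum_x\frac{q(x\mid p^t,P^\star)}{1+N_k(x)}.$$
The block has at most $\tau_k/\rho$ episodes, so by (5) its total progress is at most 1. That total is therefore at most
$$\min\Big\{1,8\sum_xa_k(x)\Big\}\le9\log\Big(1+\sum_xa_k(x)\Big)\le9\sum_x\log(1+a_k(x)).$$
The right side is nonnegative for every block. Its sum over all blocks telescopes to at most $9|S||A|\iota$. ∎

**Proof of Theorem 3.2.** Note that $\Gamma\ge2H\log(5/\delta)\ge H$. If $T\le\rho$, the regret is at most $\rho\Gamma$, so assume $T>\rho$.

Since $\tau_{k+1}\ge(1+\frac1{2\rho})\tau_k$, there are $K=O(\rho\iota)$ blocks, and $\sum_{k\le K}\sqrt{\tau_k}=O(\rho\sqrt T)$. The algorithm makes $2K$ oracle calls.

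Sum Lemma 4.7 over $t$, charging $H\rho$ for the initial episodes. Apply Lemmas 4.3 and 4.8 and absorb $R/2$. For every context,
$$R(c)\le3H\rho+4HK+\rho V^\star_c\max_k\frac{\tau_k}{\gamma_k}+\frac{1400}{\rho}\sum_k\gamma_k\mathcal E_k(c).\tag{16}$$

Let $v=L^\star/T$. Use Lemma 2.1 twice and Lemma B.3 three times, each with confidence $\delta/5$. With probability at least $1-\delta$, for all $k$,
$$\mathbb E_c\mathcal E_k\le\Gamma,\qquad\tau_kv\le2Z_k+\Gamma,\qquad Z_k\le2(\tau_kv+\bar{\mathcal R}_T)+\Gamma,\qquad\mathcal R_T\le2\bar{\mathcal R}_T+\Gamma .$$
The second inequality gives $\gamma_k^2\ge\rho(\Gamma+Z_k)/\Gamma\ge\rho\tau_kv/(2\Gamma)$. Hence $\rho v\tau_k/\gamma_k\le\sqrt{2\rho\Gamma L^\star}$. The third inequality gives
$$\frac\Gamma\rho\sum_k\gamma_k=K\Gamma+\sqrt{\frac\Gamma\rho}\sum_k\sqrt{Z_k}=O\Big(\rho\Gamma\iota+\sqrt{\rho\Gamma L^\star}+\iota\sqrt{\rho\Gamma\bar{\mathcal R}_T}\Big).$$
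The numbers $\gamma_k$ do not depend on $c$. Averaging (16) over $c$ therefore bounds $\bar{\mathcal R}_T$ by an expression of this last form. By AM-GM,
$$\bar{\mathcal R}_T=O\big(\sqrt{\rho\Gamma L^\star}+\rho\Gamma\iota^2\big).$$
The fourth inequality and $\rho=O(|S||A|\iota)$ complete the proof. ∎

### A.4 Deriving the Lower Bound

**Proof of Theorem 3.3.** We adapt the constructions of Agarwal et al. (2012), Domingues et al. (2021) and Levy et al. (2026b) to small losses.

*Construction.* Place a good chain and a bad chain in layers $2,\dots,H$. Arrange the remaining $n_0=|S|-2H+1$ nonterminal states as a deterministic tree in layers $1,\dots,H/2$, rooted at $s_1$. Call a pair at a tree state an *exit* if it does not lead to a child. The number of exits is $n=n_0|A|-n_0+1\ge|S||A|/4\ge8$, and every path uses exactly one.

An exit draws a Bernoulli outcome.

- For $G=H/2$, outcome 1 leads to the bad chain and outcome 0 to the good chain. The bad chain has loss 1 in each layer after $H/2$.
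- For $G=1$, the outcome is the loss at the exit, and the path joins the good chain.

All other losses are zero. There are $\kappa$ equally likely contexts. In instance $j\in[n]^\kappa$, exit $j_c$ of context $c$ has mean outcome $u-\Delta$, and all other exits have mean $u$. The classes consist of these instances. Each episode that misses $j_{c_t}$ costs $G\Delta$ in expected regret.

Draw $j$ uniformly. Given $c$ and the other coordinates of $j$, let $\mathbb P_0$ be the law of the interaction when all exits of $c$ have mean $u$.

*Case $L\le G\kappa n$.* Take $u=\Delta=1$, so $L^\star=0$. The interaction can be coupled with $\mathbb P_0$ until $j_c$ is first tried in context $c$. Given $c_t=c$, the expected number of exits tried in $c$ by episode $t$ is at most $1+(t-1)/\kappa$. Averaging over $j_c$, episode $t$ uses $j_{c_t}$ with probability at most $(1+(t-1)/\kappa)/n$. This is at most $5/8$ for $t\le\kappa n/2$. The regret is therefore $\Omega(G\min\{T,\kappa n\})$, which suffices because $\sqrt{LG\kappa n}\le G\kappa n$.

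*Case $L>G\kappa n$.* Take $u=L/(GT)\le1/2$ and $\Delta=\frac14\sqrt{u\kappa n/T}\le u/4$. Then $L^\star\le L$, and
$$\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u-\Delta)\big)\le4\Delta^2/u=\kappa n/(4T).$$
Under $\mathbb P_0$, exit $j_c$ is used in context $c$ an expected $T/(\kappa n)$ times, on average over $j_c$. By the chain rule, the average KL divergence from $\mathbb P_0$ to the true law is at most $1/4$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{1/8}$.

Given $c_t=c$, the chance of using $j_c$ is a $[0,1]$-valued function of the earlier history. Its average is thus at most $1/n+\sqrt{1/8}<1/2$. The regret is at least $G\Delta T/2=\frac18\sqrt{LG\kappa n}$, which also exceeds $G\kappa n/8$. ∎

## B Auxiliary Lemmas

### B.1 Hellinger Distance

We use the data processing inequality for $D_H$ and the standard bound $\mathrm{TV}\le D_H$.

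**Lemma B.1.** If $0\le\phi\le G$, then $|\sqrt{\mathbb E_{\mathbb P}\phi}-\sqrt{\mathbb E_{\mathbb Q}\phi}|\le\sqrt G\,D_H(\mathbb P,\mathbb Q)$.

*Proof.* Apply the triangle inequality in $\ell_2$ to the vectors $\sqrt{\phi\mathbb P}$ and $\sqrt{\phi\mathbb Q}$. ∎

The next inequality is Lemma D.2 of Foster et al. (2024), where the constant is 7. We include a short proof with constant 8.

**Lemma B.2.** Let $\mathbb P,\mathbb Q$ be laws of a sequence $Y_1,\dots,Y_n$ of finitely valued variables. Let $d_i$ be the squared Hellinger distance between their conditional laws of $Y_i$ given $Y_{<i}$. Then $D_H^2(\mathbb P,\mathbb Q)\le8\,\mathbb E_{\mathbb P}\sum_id_i$.

*Proof.* Work under $\mathbb P$. Let $u_i=\sqrt{\mathbb Q(Y_i\mid Y_{<i})/\mathbb P(Y_i\mid Y_{<i})}$ and $X_i=u_1\cdots u_i$. Given the past, $\mathbb E(1-u_i)=d_i/2$ and $\mathbb E(1-u_i)^2\le d_i$. For $\psi(z)=1/(1+z)$,
$$\psi(zu)-\psi(z)=\frac{z(1-u)}{(1+z)^2}+\frac{z^2(1-u)^2}{(1+z)^2(1+zu)}.$$
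So the conditional mean of $\psi(X_i)-\psi(X_{i-1})$ is at most $d_i$. By convexity, $\psi(z)\ge\psi(1)+(1-z)/4$. Also $\mathbb EX_n=1-D_H^2/2$. Hence
$$D_H^2/8\le\mathbb E\psi(X_n)-\psi(1)\le\mathbb E\sum_id_i.\qquad∎$$

### B.2 Concentration Inequalities

**Lemma B.3.** Let $X_t\in[0,H]$ be adapted, with conditional means $u_t$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $n$:
$$\sum_{t\le n}X_t\le2\sum_{t\le n}u_t+H\log\tfrac1\delta,\qquad\sum_{t\le n}u_t\le2\sum_{t\le n}X_t+2H\log\tfrac1\delta .$$

*Proof.* On $[0,1]$ we have $e^a\le1+2a$ and $e^{-a}\le1-a/2$. Thus $\exp(\sum_t(X_t-2u_t)/H)$ and $\exp(\sum_t(u_t/2-X_t)/H)$ are nonnegative supermartingales. Apply Ville's inequality to each. ∎
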